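\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sint}{int}

\title{\textbf{Existence of Legendre Kernels for Model Function Based\\ Minimization of Tame Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman proximal algorithms need a Legendre function whose Bregman distance bounds the error of a model of the objective. This requirement is the $L$-smad property for linear models, and the Model Approximation Property (MAP) of Mukkamala, Fadili and Ochs for general ones. Suitable kernels are usually found by hand, one problem at a time. We determine when a kernel exists, for all locally Lipschitz objectives that are definable in an o-minimal structure. Such a function has convex models with the MAP property if and only if it is lower-$C^1$. In that case it becomes convex after adding a definable, continuously differentiable Legendre function. Thus the classical decomposition of lower-$C^2$ functions extends to tame lower-$C^1$ functions, although it fails for general ones. It follows that every definable $C^1$ function is $L$-smad for some kernel. Moreover, every coercive definable composite problem with a $C^1$ inner map has a kernel for which Model BPG with constant step size converges to a critical point. No derivative is assumed to be Lipschitz continuous, even locally.
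\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
(\mathcal P)\qquad \inf_{x\in\Omega} f(x),
\]
where $\Omega\subset\R^N$ is open and convex, and $f$ may be nonconvex and nonsmooth. A Bregman proximal method replaces $f$ near the current point $y$ by a simpler \emph{model function} $f(\cdot\,;y)$. It then minimizes the sum of this model and a multiple of the Bregman distance
\[
D_h(x,y)=h(x)-h(y)-\scal{\nabla h(y)}{x-y}
\]
of a Legendre function $h$, called the \emph{kernel}. A constant step size gives descent as soon as
\begin{equation}\label{eq:map}
|f(x)-f(x;y)|\le L\,D_h(x,y)\qquad\text{for all }x,y\in\Omega .
\end{equation}
When the model is the linearization of $f$, this is the $L$-smad property \cite{BBT,BSTV}. Mukkamala, Fadili and Ochs \cite{MFO} formulated it for arbitrary models under the name MAP, and analyzed the resulting algorithm, Model BPG.

The kernel is an input to this theory, so its scope depends on an existence question: \emph{which objectives admit a kernel?} The trivial model $f(x;y)=f(x)$ must be excluded, and the natural requirement is that the models be convex, so that the subproblems are convex. If the negative curvature of $f$ is locally bounded, any kernel with a fast growing Hessian will do. The question is harder when the curvature blows up along a singular set, as for $|x_2-|x_1|^{3/2}|$. The Hessian of $h$ must then blow up in the right directions along the same set, which may be curved and singular itself. At the same time $h$ must remain convex and differentiable.

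There is one evident obstruction. Since $h$ is $C^1$, inequality \eqref{eq:map} makes the model error $o(\norm{x-y})$, locally uniformly. With convex models this forces $f$ to be lower-$C^1$, that is, locally a maximum of a compact family of $C^1$ functions. We prove that for tame functions there is no other obstruction.

\subsection{Contributions}
\begin{itemize}
\item We show that every definable lower-$C^1$ function $f$ has a definable Legendre kernel $h$ such that $f+h$ is convex (Theorem~\ref{thm:main}). This holds in every dimension and in every o-minimal structure.
\item As a result, four settings of model based optimization describe the same class of tame objectives: convex models with a growth function \cite{DIL,OFB}, convex models with the MAP property \cite{MFO}, relative weak convexity \cite{ZH}, and compositions of a convex function with a $C^1$ map.
\item We show that a definable function is $L$-smad for some kernel exactly when it is $C^1$. Likewise, the Bregman bound on the inner map that \cite{MFO} assumes for composite problems can always be arranged (Corollary~\ref{cor:smad}). As an application, Model BPG converges on all coercive tame composite problems with $C^1$ inner maps, for a suitable kernel (Theorem~\ref{thm:conv}).
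\end{itemize}
These are existence results. We make no claim about the cost of evaluating the kernel or of solving the subproblems.

\subsection{Related work}

\paragraph{Kernels and model functions.}
Relative smoothness was developed in \cite{BBT,LFN,BSTV}. Explicit kernels are known for Poisson inverse problems \cite{BBT}, quadratic inverse problems \cite{BSTV} and Hessians of polynomial growth \cite{LFN}, among others. In these cases the curvature is locally bounded in the interior of the domain. Models whose error is bounded by a growth function appear in \cite{DIL,OFB}, and Bregman bounds on the error appear in \cite{DDM,MFO}. Recent convergence results, such as \cite{CFS,XLP}, take the kernel or the quality of the model as given.

\paragraph{Decompositions of nonsmooth functions.}
A lower-$C^2$ function is locally a convex function minus a quadratic \cite[Theorem 10.33]{RW}. Spingarn \cite{Spi} characterized lower-$C^1$ functions by an approximate monotonicity of their subdifferentials. The $L$-smad property says that $Lh$ is a \emph{control function} for $f$ in the theory of differences of convex functions \cite{Har,VZ}, with the added demand that $h$ be differentiable. This demand is substantial: Pavlica \cite{Pav} constructed a $C^1$ difference of convex functions on $\R^2$ that is not a difference of $C^1$ convex functions. Tameness is known to give semismoothness \cite{BDL}. To our knowledge, it was not known to give a smooth kernel.

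\paragraph{Techniques.}
Lemma~\ref{lem:select} adapts the choice of a worst point in each fibre from the Yomdin--Gromov parametrization theorem \cite{Gro,PW}. The function $m$ in Section~\ref{sec:sublinear} is modelled on the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}. Kinks along a graph are compensated as in \cite{PZ}. The gluing in Section~\ref{sec:smooth} is a variant of the regularized maximum, which goes back to Richberg \cite{Ric}.

\subsection{Preliminaries and notations}

We write $\norm\cdot$ for Euclidean and operator norms, and $C,c$ for positive constants that may change from line to line. For a symmetric matrix $A$ we put $A[v]=\scal{Av}{v}$. For a map $p$ with Jacobian $Dp$ we put $|Dp|=(Dp^TDp)^{1/2}$. The matrix square root is monotone, so for symmetric $X$ and $A\succeq0$,
\begin{equation}\label{eq:LH}
\norm{Xv}\le\norm{Av}\ \text{ for all }v\quad\Longrightarrow\quad -A\preceq X\preceq A .
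\end{equation}
A \emph{Legendre function} is a proper, lower semicontinuous (lsc), convex function $h$ that is strictly convex and differentiable on $\sint\dom h\neq\emptyset$, with $\norm{\nabla h}\to\infty$ at the boundary of this set.

We fix an o-minimal structure on the real field, for example the semialgebraic sets, and use \emph{tame} as a synonym for definable. A definable set is Lebesgue null if and only if it has empty interior, and ``a.e.'' refers to such exceptional sets. We freely use definable choice, the monotonicity theorem, $C^m$ cell decomposition, dimension theory and the definable Sard theorem \cite{vdD,vdDM}. In particular, a definable function is $C^m$ near almost every point of its domain. We also need the following facts.
\begin{itemize}
\item[(O1)] For a definable family of functions there is $C$ such that, for each member $u$ and each ball $B$ of radius $t$ in its domain, the mean of $\norm{\nabla u}$ over $B$ is at most $C\sup_B|u|/t$. This follows by integration along coordinate lines, on which the number of monotone pieces is uniformly bounded.
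\item[(O2)] Every closed definable set is the zero set of a definable $C^2$ function \cite{vdDM}.
\item[(O3)] Every definable set has a finite partition into definable $C^1$ manifolds (strata), compatible with finitely many given definable subsets, that satisfies Whitney's condition (a) \cite{vdDM,Loi}. That is, if points of one stratum converge to a point $z$ of a stratum $\Sigma$, then every limit of their tangent spaces contains $T_z\Sigma$.
\item[(O4)] Up to a null set, a definable open set is a finite union of definable open sets on which all $C^1$ functions with bounded gradient are Lipschitz. A definable null set is covered by finitely many \emph{Lipschitz graphs}. These are sets $\{(x',t):t=\xi(x')\}$ in suitable orthonormal coordinates, with $\xi:\R^{N-1}\to\R$ definable and Lipschitz. Both facts come from the decomposition into Lipschitz cells \cite{KP,Fis}.
\end{itemize}
The next two elementary lemmas are proved in Appendix~\ref{app}.

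\begin{lemma}[Convexity tests]\label{lem:test}
A continuous function $\varphi$ on an open convex set is convex in each of the following cases.
\begin{itemize}
\item[(i)] Near every point, $\varphi$ has an affine minorant that is exact at that point.
\item[(ii)] $\varphi$ is definable and lower-$C^1$ (Definition~\ref{def:lc1}), and $\nabla^2\varphi\succeq0$ a.e.
\end{itemize}
\end{lemma}

\begin{lemma}[Small weights]\label{lem:weight}
Let $T\subset\R^N$ be definable and open. There is a definable $C^2$ function $\varrho\ge1+\norm\cdot^2$ on $T$ with compact sublevel sets. For every definable, locally bounded $M:T\to[0,\infty)$ there is a definable $C^2$ function $a>0$ on $T$ with $(a+\norm{\nabla a}+\norm{\nabla^2a})M\le1$.
\end{lemma}

\section{Problem setting and main result}

Throughout, $\Omega\subset\R^N$ is nonempty, open, convex and definable.

\begin{definition}[Lower-$C^1$ function]\label{def:lc1}
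A function $f:\Omega\to\R$ is \emph{lower-$C^1$} if locally $f(x)=\max_{u\in\mathcal U}\phi(x,u)$, where $\mathcal U$ is compact and $\phi$, $\nabla_x\phi$ are jointly continuous.
\end{definition}

By Spingarn's theorem \cite{Spi}, a locally Lipschitz function $f$ is lower-$C^1$ if and only if for every compact $K\subset\Omega$ and every $\varepsilon>0$,
\begin{equation}\label{eq:sm}
\scal{\nabla f(x)-\nabla f(y)}{x-y}\ge-\varepsilon\norm{x-y}
\end{equation}
for all sufficiently close points of differentiability $x,y\in K$. (The theorem is stated for Clarke subgradients, which are convex combinations of limits of gradients.) We only use this characterization. It is preserved by adding a $C^1$ function and by multiplying with a positive $C^2$ function.

\begin{definition}[Model functions and MAP \cite{DIL,OFB,MFO}]
A \emph{growth function} is a differentiable $\omega:\R_+\to\R_+$ with $\omega(0)=\omega'(0)=0$. Functions $f(\cdot\,;y):\Omega\to\R$, $y\in\Omega$, are \emph{locally uniform models} of $f$ if each compact $K\subset\Omega$ has a growth function $\omega$ with $|f(x)-f(x;y)|\le\omega(\norm{x-y})$ on $K\times K$. They have the \emph{MAP property} for a Legendre function $h$ with $\sint\dom h=\Omega$ if \eqref{eq:map} holds for some $L>0$.
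\end{definition}

\begin{example}[Running example]\label{ex:run}
Consider robust phase retrieval with exponent $3/2$ and uncertain sampling vectors:
\[
f(x)=\max_{u\in\mathcal U}\phi(x,u),\qquad \phi(x,u)=\sum_{i=1}^M\Big|\,|\scal{a_i+u_i}{x}|^{3/2}-b_i\Big|,
\]
where $\mathcal U$ is compact and semialgebraic. Writing each outer absolute value as a maximum over signs shows that $f$ is lower-$C^1$. In general, $f$ is not weakly convex, and a kernel cannot be found by treating the functions $\phi(\cdot,u)$ one by one. Indeed, let $M=1$, $b_1>0$, $N\ge2$, and let $\mathcal U$ be a ball. The hyperplanes on which these functions have curvature $-\infty$ cover an open set. A convex function is twice differentiable almost everywhere, so no kernel makes all of them convex.
\end{example}

\begin{theorem}[Existence of a kernel]\label{thm:main}
For a definable, locally Lipschitz function $f:\Omega\to\R$, the following are equivalent.
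\begin{itemize}
\item[(a)] $f$ is lower-$C^1$.
\item[(b)] $f$ has convex, locally uniform models.
\item[(c)] $f$ has convex models with the MAP property for some Legendre function.
\item[(d)] $f=g\circ F$, where $F$ is $C^1$ and $g$ is finite and convex on an open convex set containing $F(\Omega)$.
\item[(e)] There is a definable, strongly convex Legendre function $h$ with $\dom h=\Omega$ such that $f+h$ is convex.
\end{itemize}
\end{theorem}

The content of the theorem is (a)$\Rightarrow$(e), which is proved in Section~\ref{sec:construction}.

\begin{proof}[Proof of the other implications]
Assume (e). Then (c) holds with $f(x;y)=f(x)+D_h(x,y)$, and (d) holds with $F(x)=(x,h(x))$ and $g(x,t)=(f+h)(x)-t$. Next, (c) implies (b) because $\nabla h$ is uniformly continuous on compact subsets of $\Omega$. Finally, each of (b) and (d) gives
\[
f(x)\ge f(y)+\scal{\nabla f(y)}{x-y}-o(\norm{x-y})
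\]
at points of differentiability $y$, uniformly on compact sets. For (b), note that the convex function $f(\cdot\,;y)$ has gradient $\nabla f(y)$ at $y$. For (d), use $f(x)\ge f(y)+\scal{\xi}{F(x)-F(y)}$ with $\xi\in\partial g(F(y))$. Exchanging $x$ and $y$ and adding yields \eqref{eq:sm}.
\end{proof}

\begin{remark}
We comment on the sharpness of the statement.
\begin{itemize}
\item Definability cannot be dropped. A $C^1$ function on $\R$ whose derivative has unbounded variation on $[0,1]$ satisfies (a) but not (e). By \cite{Pav}, it is also not enough to assume that $f$ is a difference of convex functions.
\item The kernel cannot be required to have a locally Lipschitz gradient, as $f(x)=-|x|^{3/2}$ shows.
\item The models in (c) may have to differ from those in (b). The models $\norm{x-y}^{3/2}$ of $f=0$ satisfy \eqref{eq:map} for no kernel.
\end{itemize}
\end{remark}

\section{Construction of the kernel}\label{sec:construction}

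We call $\sigma:[1,\infty)\to(0,1]$ a \emph{decay function} if it is definable, nonincreasing and tends to $0$. After a selection lemma, the construction has three parts.
\begin{itemize}
\item \textbf{Sublinear negative curvature.} In Section~\ref{sec:sublinear}, we bound $-\nabla^2f$ by a multiple of $\sigma(A)A$. Here $A=I+|Dq|$ for a bounded definable map $q$, and $\sigma$ is a decay function. The factor $\sigma$ is what the lower-$C^1$ property contributes.
\item \textbf{Domination.} In Section~\ref{sec:dom}, we bound $A$ by the Hessian of a definable convex function. This function has kinks, so it is not yet a kernel.
\item \textbf{Removal of kinks.} In Section~\ref{sec:smooth}, we make this function $C^1$ while keeping the fraction $\sigma(\lambda)$ of all curvature of size $\lambda$. By the first part, this fraction suffices.
\end{itemize}

\subsection{A selection lemma}

\begin{lemma}\label{lem:select}
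Let $P(x,\theta)$ be a definable $C^1$ map on an open set $W\subset\R^N\times\R^d$ on which $P$ and $\theta$ are bounded, and let $C_0>0$. Call $\theta$ \emph{admissible} for $x$ if $(x,\theta)\in W$ and $\norm{D_\theta P(x,\theta)}\le C_0$. Then there is a bounded definable map $q$ on $\R^N$ such that, for a.e.\ $x$,
\[
\norm{D_xP(x,\theta)v}\le\norm{Dq(x)v}\qquad\text{for all admissible $\theta$ and all }v .
\]
\end{lemma}

\begin{proof}
For a definable selection $\theta(x)$ of admissible parameters, put $q_\theta(x)=(P(x,\theta(x)),\theta(x))$. By the chain rule, a.e.\ on the domain of the selection,
\begin{equation}\label{eq:chain}
\norm{D_xP(x,\theta(x))v}\le(1+C_0)\norm{Dq_\theta(x)v}.
\end{equation}
Let $\mathcal M_x$ be the set of matrices $D_xP(x,\theta)$ with $\theta$ admissible. Suppose that $\mathcal M_x$ is unbounded for all $x$ in a ball. Choose admissible $\theta_K(x)$, definably in $(x,K)$, with $\norm{D_xP(x,\theta_K(x))}\ge K$. By \eqref{eq:chain}, the uniformly bounded family $q_{\theta_K}$ contradicts (O1) as $K\to\infty$. Hence $\mathcal M_x$ is bounded for a.e.\ $x$.

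For such $x$, choose definably a basis of the span of $\mathcal M_x$, made of elements of $\mathcal M_x$, whose volume is at least half the supremum over all such bases. By Cramer's rule, every element of $\mathcal M_x$ has coordinates in $[-2,2]$ in this basis. The basis comes from finitely many selections $\theta_i$. Let $q$ be a large multiple of $(q_{\theta_i})_i$, with each $q_{\theta_i}$ extended by zero, and apply \eqref{eq:chain}.
\end{proof}

\subsection{Sublinear negative curvature}\label{sec:sublinear}

Inequality \eqref{eq:sm} gives nothing when it is differentiated, because its error term is of first order. We use it instead to bound a height function for a partial order, and differentiate that function.

\begin{proposition}\label{prop:sub}
Let $U\subset\R^N$ be open, and let $p:U\to\R^N$ be a bounded definable $C^1$ map with symmetric Jacobian. Suppose that for every $\varepsilon>0$ there is $\Lambda(\varepsilon)$ with
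\begin{equation}\label{eq:gsm}
\scal{p(x)-p(y)}{x-y}\ge-\varepsilon\norm{x-y}-\Lambda(\varepsilon)\norm{x-y}^2\qquad\text{for all }x,y\in U.
\end{equation}
Then there are a bounded definable map $q$ on $\R^N$ and a decay function $\sigma$ such that
\[
-Dp\preceq N\sigma(A)A\quad\text{a.e.\ on }U,\qquad\text{where }A=I+|Dq| .
\]
\end{proposition}

\begin{proof}
Taking the least constant that is at least $1$, we may assume that $\Lambda$ is definable and nonincreasing.

\emph{Step 1: a height function.} We use parameters $\theta=(e,z,s)\in\R^N\times\R^N\times\R$ with
\begin{equation}\label{eq:param}
\tfrac12<\norm e,\norm z<2,\qquad 0<s<\tfrac1{10},\qquad\scal ez<-10s .
\end{equation}
Let $K(e,s)$ be the convex cone $\{\alpha e':\alpha\ge0,\ \norm{e'-e}\le s\}$. For $x,y\in U$, write $y\le_\theta x$ if
\[
x-y\in K(e,s)\qquad\text{and}\qquad p(x)-p(y)\in K(z,s).
\]
This relation is reflexive and transitive. Let $y\le_\theta x$ with $y\ne x$, and write $x-y=\alpha e'$ and $p(x)-p(y)=\beta z'$ accordingly. Then $\scal{e'}{z'}\le-5s$, so \eqref{eq:gsm} with $\varepsilon=s^3$ gives
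\[
5s\alpha\beta\le\big(s^3+\Lambda(s^3)\norm{x-y}\big)\norm{x-y}.
\]
We also have $\norm{x-y}\le2.1\alpha$, $\scal{p(x)-p(y)}z\le4.2\beta$ and $\norm{x-y}\le4\scal{x-y}e$. Therefore
\[
\ell_\theta(x)-\ell_\theta(y)\le2s^2,\qquad\text{where }\ \ell_\theta(x)=\scal{p(x)}z-\Lambda_1(s)\scal xe,\quad\Lambda_1(s)=8\Lambda(s^3)/s .
\]
The definable function
\[
m(x,\theta)=\sup\{\ell_\theta(x)-\ell_\theta(y):y\le_\theta x\}
\]
thus takes values in $[0,2s^2]$. By transitivity,
\begin{equation}\label{eq:height}
x\le_\theta\tilde x\quad\Longrightarrow\quad m(\tilde x,\theta)-m(x,\theta)\ge\ell_\theta(\tilde x)-\ell_\theta(x).
\end{equation}

\emph{Step 2: differentiation.} Put $P=m/s$, and let $W$ be the set of points near which $P$ is $C^1$. For a.e.\ $x\in U$, the fibre of $W$ over $x$ has full measure in the set \eqref{eq:param}. On an open ball of parameters with center $(e_0,z_0,s_0)$ and radius $s_0/2$, we have $0\le P\le3s_0$. By (O1), there is therefore a constant $C_0$ such that, for a.e.\ $x$, every such ball contains an admissible parameter. Let $q$ be the map given by Lemma~\ref{lem:select}, with $p$ (extended by zero) appended to its components.

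Fix such an $x$, a number $s_0\in(0,1/20)$ and a vector $v$. Suppose first that
\[
Dp[v]<-20s_0\norm v\norm{Dp\,v}.
\]
Put $e_0=v/\norm v$ and $z_0=Dp\,v/\norm{Dp\,v}$. Every $\theta=(e,z,s)$ in the ball just described satisfies \eqref{eq:param}. Moreover, $v$ lies in the interior of $K(e,s)$, and $Dp\,v$ lies in the interior of $K(z,s)$. Hence $x\le_\theta x+tv$ for small $t>0$. For admissible $\theta$ in this ball, \eqref{eq:height} gives
\[
\tfrac32s_0\norm{Dq\,v}\ge D_xm(x,\theta)v\ge\tfrac12\norm{Dp\,v}-2\Lambda_1(s_0/2)\norm v .
\]
In the opposite case we use $\norm{Dp\,v}\le\norm{Dq\,v}\le\norm{Av}$. In both cases, $X=-Dp(x)$ satisfies
\[
X[v]\le20s_0\norm v\norm{Av}+4\Lambda_1(s_0/2)\norm v^2 .
\]
For $\lambda\ge1$, define $\eta(\lambda)=\min\{1,\inf_{s_0}(20s_0+4\Lambda_1(s_0/2)/\lambda)\}$. This is a decay function, and $\lambda\eta(\lambda)$ is nondecreasing and at least $1$. We have shown that
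\begin{equation}\label{eq:rows}
\norm{Xv}\le\norm{Av}\ \text{ for all }v,\qquad X[v]\le\eta(\lambda)\norm v\norm{Av}\ \text{ if }\norm{Av}\ge\lambda\norm v .
\end{equation}

\emph{Step 3: a matrix inequality.} Put $\kappa(\lambda)=\eta(\sqrt\lambda)^{1/(2N)}$ and $\sigma=\sqrt\kappa$. Note that $\lambda\kappa(\lambda)$ is nondecreasing. We work in an orthonormal eigenbasis of $A$, with eigenvalues $1\le\lambda_1\le\dots\le\lambda_N$. Split the indices into groups by cutting between $j-1$ and $j$ whenever $\lambda_{j-1}<\kappa(\lambda_j)\lambda_j$.

If $\lambda\le\mu$ are the extreme eigenvalues of a group, then
\[
\mu/\lambda\le\kappa(\mu)^{-N}=\eta(\sqrt\mu)^{-1/2}\le\mu^{1/4}.
\]
In particular $\lambda\ge\sqrt\mu$. For $v$ supported on this group, \eqref{eq:rows} gives
\[
X[v]\le\eta(\sqrt\mu)\frac\mu\lambda A[v]\le\sigma(\mu)A[v]\le\sum_j\sigma(\lambda_j)\lambda_jv_j^2 .
\]
If $i<j$ lie in different groups, then $\lambda_i\le\kappa(\lambda_j)\lambda_j$. Thus $|X_{ij}|\le\lambda_i\le\sigma(\lambda_j)\sqrt{\lambda_i\lambda_j}$, and so
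\[
2|X_{ij}v_iv_j|\le\sigma(\lambda_i)\lambda_iv_i^2+\sigma(\lambda_j)\lambda_jv_j^2 .
\]
Summing over the groups and over these pairs proves the claim.
\end{proof}

\subsection{Domination by a nonsmooth convex function}\label{sec:dom}

A definable field $X$ of symmetric matrices is \emph{dominated} on $U\subset\R^N$ if there is a definable, Lipschitz, convex $H:\R^N\to\R$ with $X\preceq\nabla^2H$ a.e.\ on $U$. Sums of dominated fields are dominated. A field that is dominated on finitely many sets is dominated on their union. We want to dominate $|Dp|$ for every bounded definable $p$, and begin with a comparison of norms.

\begin{lemma}\label{lem:pivot}
For every bounded definable map $p$ on $\R^N$ there is a definable, possibly discontinuous function $G$ with $\norm{\nabla G}\le C$ and $\norm{Dp}\le C\norm{\nabla^2G}$ a.e.
\end{lemma}

\begin{proof}
We may define $G$ separately on the pieces of a finite definable partition. So it suffices to treat one component $u$ of $p$, with $|u|\le1$. Choose a nonempty closed definable null set $Z$ such that, on each component of its complement, $u$ is $C^2$ and each $\partial_i^2u$ has constant sign. Let $d=\dist(\cdot,Z)$, so that $\norm{\nabla d}=1$ a.e. On each coordinate segment with center $x$ and half-length $d(x)$, the function $u$ is convex or concave. Hence $d\,|\partial_iu|\le2$, and both $d$ and $ud$ have bounded gradients. One of them can serve as $G$, except where
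\begin{equation}\label{eq:degenerate}
\norm{\nabla^2d}+\norm{\nabla^2(ud)}<\tfrac14\norm{\nabla u}.
\end{equation}

Fix a finite $\frac15$-net of the unit sphere. Split the set \eqref{eq:degenerate} according to a vector $e$ of the net with $\partial_eu\ge\frac12\norm{\nabla u}$ and $|\partial_ed|\ge\frac12$. Such a vector exists near the bisector of $\nabla u$ and one of $\pm\nabla d$. The function $b=d\,\partial_eu$ is positive and bounded, and
\[
\nabla b=\nabla^2(ud)\,e-u\,(\nabla^2d)\,e-(\partial_ed)\nabla u .
\]
So $\frac14\norm{\nabla u}\le\norm{\nabla b}\le\frac54\norm{\nabla u}$, and therefore $\frac14b\le d\norm{\nabla b}\le\frac52b$. It follows that $db^{1/2}$ and $db^{1/4}$ have bounded gradients. Direct differentiation gives
\[
\nabla^2(db^{1/2})-2b^{1/4}\nabla^2(db^{1/4})+b^{1/2}\nabla^2d=\tfrac18\,d\,b^{-3/2}\,\nabla b\nabla b^T .
\]
The right side has norm at least $b^{-1/2}\norm{\nabla u}/128$. Since $b$ is bounded, at each point one of $db^{1/2}$, $db^{1/4}$ and $d$ can serve as $G$.
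\end{proof}

\begin{proposition}\label{prop:dom}
For every bounded definable map $p$ on $\R^N$, the field $|Dp|$ is dominated.
\end{proposition}

\begin{proof}
We prove this by induction on $N$, together with the following auxiliary statement.
\begin{quote}
$(*_N)$ For every definable Lipschitz $\varphi:\R^N\to\R$ there is a definable, Lipschitz, convex $\kappa$ such that $\kappa\pm\varphi$ are convex.
\end{quote}
Both are trivial for $N=0$. Assume both in dimension $N-1$.

\emph{Step 1. If $\varphi:\R^N\to\R$ is definable and Lipschitz and $-\nabla^2\varphi$ is dominated, then $\varphi+\kappa$ is convex for some definable, Lipschitz, convex $\kappa$.}

After adding a dominating function, $\varphi$ is locally convex outside a closed definable null set. Cover this set by Lipschitz graphs $\Gamma_i$, and let $L$ be a Lipschitz constant of $\varphi$. For $\Gamma_i=\{t=\xi(x')\}$, apply $(*_{N-1})$ to $\xi$ and to $\varphi(\cdot,\xi(\cdot))$ to obtain $\kappa'$ and $\kappa''$. The function
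\[
\kappa_i(x',t)=L\big(|t-\xi(x')|+\kappa'(x')\big)+\kappa''(x')
\]
is a maximum of two convex functions. Moreover, $\varphi+\kappa_i$ is bounded below by the convex function $\varphi(x',\xi(x'))+\kappa''(x')+L\kappa'(x')$, with equality on $\Gamma_i$. By Lemma~\ref{lem:test}(i), $\varphi+\sum_i\kappa_i$ is convex.

\emph{Step 2. Let $G$ be definable and $C^2$ with bounded gradient on an open set $U$. If $-\nabla^2G$ is dominated on $U$, then so is $\nabla^2G$.}

By (O4), we may assume that $G$ is $L$-Lipschitz. Extend it to $\R^N$ by $\inf_{y\in U}\{G(y)+L\norm{\cdot-y}\}$. Cover $\partial U$ by Lipschitz graphs $\Gamma_i$, and put $G_i(x',t)=G(x',\xi(x'))+L|t-\xi(x')|$ in the coordinates of $\Gamma_i$. Then $G_i\ge G$ with equality on $\Gamma_i$, and $-\nabla^2G_i$ is dominated by $(*_{N-1})$. Let $\varphi$ equal $G$ on $U$ and $\min_iG_i$ elsewhere. The two expressions agree on $\partial U$, so $\varphi$ is Lipschitz, and Step 1 applies. The convex function $\varphi+\kappa$ dominates $\nabla^2G$ on $U$.

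\emph{Step 3: the induction step.} Take $G$ from Lemma~\ref{lem:pivot}. Almost everywhere on the set $\{\nabla^2G=0\}$ we have $Dp=0$. Elsewhere, $|\nabla^2G[e]|\ge c\norm{\nabla^2G}$ for some $e$ in a fixed finite set of unit vectors. After partitioning, rotating and possibly replacing $G$ by $-G$, we may work on an open cell $U$ with coordinates $(x',t)$ on which $p$ and $G$ are $C^2$ and
\[
\lambda:=\partial_t^2G\ge c\big(\norm{\nabla^2G}+\norm{Dp}\big),\qquad\lambda>0 .
\]
Put $s=\partial_tG$. The map $(x',t)\mapsto(x',s)$ is a diffeomorphism of $U$ onto an open set, so we can write $(p,\nabla G)=P(x',s)$. Here $P$, $s$ and $\partial_sP$ are bounded. Lemma~\ref{lem:select} gives a bounded definable $q$ on $\R^{N-1}$ such that, with $B=|Dq|(x')$ and $v=(v',v_N)$,
\begin{equation}\label{eq:triangular}
\norm{Dp\,v}+\norm{\nabla^2G\,v}\le C\big(\norm{Bv'}+|Ds\,v|\big)\qquad\text{a.e.\ on }U .
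\end{equation}
By induction, the form $v\mapsto B[v']$ is dominated.

Let $\Sigma$ be the Schur complement of the entry $\lambda$ in $\nabla^2G$. With $\tilde v=v-(Ds\,v/\lambda)e_N$, we have
\[
Ds\,\tilde v=0,\qquad\nabla^2G\,\tilde v=(\Sigma v',0),\qquad\nabla^2G[v]=\Sigma[v']+(Ds\,v)^2/\lambda .
\]
By \eqref{eq:triangular} for $\tilde v$ and by \eqref{eq:LH}, $\Sigma\succeq-CB$. Thus $-\nabla^2G$ is dominated on $U$. By Step 2, so is $\nabla^2G$, and hence so is the form
\[
X[v]:=B[v']+(Ds\,v)^2/\lambda\le\nabla^2G[v]+(C+1)B[v'].
\]
Now $X=R^T\operatorname{diag}(B,\lambda)R$, where $Rv=(v',Ds\,v/\lambda)$. Both $R$ and $R^{-1}$ are uniformly bounded. So the right side of \eqref{eq:triangular} is at most $C\norm{Xv}$, and \eqref{eq:LH} gives $|Dp|\preceq CX$. Hence $|Dp|$ is dominated.

To obtain $(*_N)$, apply this to $p=\nabla\varphi$, set to zero where it is undefined, and use Step 1 for $\varphi$ and $-\varphi$.
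\end{proof}

\subsection{Removal of kinks}\label{sec:smooth}

For $B\succeq0$ and $\lambda>0$, define the truncation $B_\lambda$ by
\[
B_\lambda[v]=\min_u\big\{B[u]+\lambda\norm{v-u}^2\big\}.
\]
It replaces each eigenvalue $\beta$ of $B$ by $\beta\lambda/(\beta+\lambda)$. It is monotone in $B$ and in $\lambda$, and satisfies $B_\lambda\preceq B$ and $B_\lambda\preceq\lambda I$. If $B\preceq\lambda I$, then $B_\lambda\succeq B/2$.

\begin{proposition}\label{prop:smooth}
Let $H:\R^N\to\R$ be definable and convex, and let $\sigma$ be a decay function. There is a definable convex $C^1$ function $h:\R^N\to\R$ such that, a.e.,
\begin{equation}\label{eq:keep}
\nabla^2h\succeq\sigma(\lambda)\,(\nabla^2H)_\lambda\qquad\text{for all }\lambda\ge1 .
\end{equation}
\end{proposition}

We lower the dimension of the set of kinks one step at a time.

\begin{lemma}\label{lem:step}
In the setting of Proposition~\ref{prop:smooth}, suppose that $H$ is $C^1$ outside a closed definable set $Y$ of dimension $k$, where $0\le k<N$. Then some definable convex $h$ satisfies \eqref{eq:keep} and is $C^1$ outside a closed definable set of dimension less than $k$ (empty if $k=0$).
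\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Apply Lemma~\ref{lem:step} repeatedly, with $\sigma^{1/N}$ in place of $\sigma$. By the properties of the truncation, the Hessian after $j$ steps is at least $2^{-j}\sigma(\lambda)^{j/N}(\nabla^2H)_\lambda$. After at most $N$ steps the function is $C^1$, and we multiply it by $2^N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $B=\nabla^2H$.

\emph{Step 1: a smooth minorant.} For $y\in Y$, choose definably $\zeta(y)\in\partial H(y)$ such that
\begin{equation}\label{eq:center}
\zeta(y)-\tfrac1N(\xi-\zeta(y))\in\partial H(y)\qquad\text{for all }\xi\in\partial H(y).
\end{equation}
This is possible because the centroid of a compact convex set in $\R^N$ has this property. Remove from $Y$ a closed definable set of dimension less than $k$, so that the rest $S$ is a $k$-dimensional $C^3$ manifold on which $H$ and $\zeta$ are $C^2$. On a definable open neighborhood $T$ of $S$, the nearest point $\pi(x)$ of $Y$ is unique, lies in $S$, and is a $C^2$ function of $x$. In particular $T\cap Y=S$.

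Put $r=\dist(\cdot,Y)$, and let $\nu=\nabla r$ on $T\setminus S$. Let $Q(x)$ be the orthogonal projector onto the normal space of $S$ at $\pi(x)$. Since $\nabla(r^2/2)=x-\pi(x)$, we have, locally uniformly on $T$,
\begin{equation}\label{eq:tube}
r\nabla^2r+\nu\nu^T=I-D\pi=Q+O(r).
\end{equation}
The function
\[
J(x)=H(\pi(x))+\scal{\zeta(\pi(x))}{x-\pi(x)}
\]
is $C^2$ on $T$. It satisfies $J\le H$, and on $S$ it satisfies $J=H$ and $\nabla J=\zeta$.

\emph{Step 2: $J$ retains the tangential curvature.} We claim that, after removing a further closed set of dimension less than $k$ from $S$ and replacing $T$ by $\pi^{-1}(S)$, every $y\in S$ has a neighborhood on which, a.e.\ and for all $v$,
\begin{equation}\label{eq:tangential}
B_{r^{-1/2}}[v]\le(N+1)\nabla^2J[v]+\norm v^2+3r^{-1/2}\norm{Qv}^2 .
\end{equation}

Let $Z(x)=(x-\pi(x))/\sqrt{r(x)}$. Differentiating $x-\pi(x)=\norm ZZ$ gives
\begin{equation}\label{eq:Z}
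\norm{(I-D\pi)u}\le2\sqrt r\,\norm{DZ\,u}.
\end{equation}
Consider the graph of $(\nabla H,Z)$ over the open subset of $T\setminus S$ where $H$ is $C^2$. Stratify its closure by (O3), compatibly with the graph and with the part lying over $S$. For a.e.\ $x\in T$, the point of the graph over $x$ lies in a stratum of dimension $N$, and we only consider such $x$. Remove from $S$ the closure of the critical values of the projections $\Sigma\to S$, for all strata $\Sigma$ lying over $S$.

Suppose that \eqref{eq:tangential} fails for points $x_j\to y\in S$ and unit vectors $v_j\to v$. Passing to a subsequence, the points over $x_j$ lie in one stratum, their tangent spaces converge, and the points themselves converge to a point $(y,\xi,0)$ of a stratum $\Sigma$ over $S$. The projection $\Sigma\to S$ is a submersion there. By Whitney's condition, there are linear maps $\ell_j:T_yS\to\R^N$ such that, for each $\tau\in T_yS$, the vectors
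\[
\big(\ell_j\tau,\ B(x_j)\ell_j\tau,\ DZ(x_j)\ell_j\tau\big)
\]
converge to a vector $(\tau,W\tau,0)$ tangent to $\Sigma$.

For large $j$, the map $D\pi(x_j)\ell_j$ is an isomorphism from $T_yS$ onto $T_{\pi(x_j)}S$, and it converges to the inclusion of $T_yS$. Choose $\tau_j$ such that $u_j=\ell_j\tau_j$ satisfies $D\pi(x_j)(v_j-u_j)=0$. Then $\tau_j\to\tau:=D\pi(y)v$. By \eqref{eq:tube} and \eqref{eq:Z}, $\norm{v_j-u_j}\le\norm{Qv_j}+C\sqrt r$. So at $x_j$,
\begin{equation}\label{eq:lift}
B_{r^{-1/2}}[v_j]\le\scal{W\tau}\tau+2r^{-1/2}\norm{Qv_j}^2+o(1).
\end{equation}

To estimate $\scal{W\tau}\tau$, take a $C^1$ tangent field $V$ on $S$ with $V(y)=\tau$, and consider the affine function
\[
\beta(\xi')=\nabla^2J(y)[\tau]-\scal{\xi'-\zeta(y)}{DV(y)\tau}.
\]
Every point $(y',\xi',0)$ of $\Sigma$ has $\xi'\in\partial H(y')$. Since $H=J$ on $S$, it satisfies $\scal{\xi'-\nabla J(y')}{V(y')}=0$. Differentiating this identity along $(\tau,W\tau,0)$ gives $\scal{W\tau}\tau=\beta(\xi)$. On the other hand, $\beta(\xi')$ is the second derivative at $y$ of $H-\scal{\xi'}\cdot$ along the integral curve of $V$. Hence $\beta\ge0$ on $\partial H(y)$. By \eqref{eq:center},
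\[
\scal{W\tau}\tau=\beta(\xi)\le(N+1)\beta(\zeta(y))=(N+1)\nabla^2J(y)[\tau].
\]
If $v=\tau$, then \eqref{eq:lift} gives \eqref{eq:tangential} for large $j$. If $v\ne\tau$, it does so as well, because $r^{-1/2}\norm{Qv_j}^2\to\infty$. This contradiction proves the claim.

\emph{Step 3: a small kink in every normal direction.} By \eqref{eq:tube} and Lemma~\ref{lem:weight}, there is a definable $C^2$ function $a:T\to(0,1]$ such that $\rho=ar$ satisfies
\begin{equation}\label{eq:rho}
\nabla^2\rho\succeq\frac ar(Q-\nu\nu^T)-I,\qquad\rho+\norm{\nabla\rho}\le\dist(\cdot,\partial T)^2\qquad\text{on }T\setminus S .
\end{equation}
Extend $\rho$ by zero. It is then continuous, and $C^1$ outside $Y$. By Lemma~\ref{lem:test}(i), $\rho+\frac12\norm\cdot^2$ is convex. On $T$, put
\[
w=H+\rho-J\ \ge\ ar .
\]

\emph{Step 4: a profile.} There are $c_0>0$ and a definable convex $C^1$ function $\Theta$ on $[0,\infty)$, of class $C^2$ on $(0,1)$, with $\Theta'(0)=0$, $\Theta(t)=t$ for $t\ge1$, and
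\begin{equation}\label{eq:profile}
\Theta'(t)\ge c_0\big(\sigma(t^{-1/4})+t^{1/4}\big),\qquad t\Theta''(t)\ge c_0t^{1/4}\qquad(0<t<1).
\end{equation}
Indeed, let $\psi(t)=\sigma(t^{-1/4})+t^{1/4}$. Near $0$ it is $C^2$ with $\psi'\ge t^{-3/4}/4$, so it is concave there by the monotonicity theorem. Hence $0<t\psi'\le\psi\to0$, and $t\psi'$ is nondecreasing near $0$. Thus $\psi\le(t\psi)'\le2\psi$ and $(t\psi)''\ge\psi'$ on some interval $(0,t_0]$. Continue $t\psi$ to $[t_0,1]$ by its second order Taylor polynomial at $t_0$. Then scale it and add a constant so that $\Theta(1)=\Theta'(1)=1$. By convexity, each of $\Theta'$, $\Theta-t$ and $\Theta-t\Theta'$ takes values in $[0,1]$.

\emph{Step 5: the normal curvature.} We claim that every $y\in S$ has a neighborhood on which the following holds a.e. For all $t\in[w,1)$, all vectors $g$ with $\norm{g-\nabla w}\le\sqrt w$, and all $v$,
\begin{gather}
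\Theta'(t)\frac ar\norm{(Q-\nu\nu^T)v}^2+\frac{t\Theta''(t)}w\scal gv^2\ge3r^{-1/2}\norm{Qv}^2-\norm v^2,\label{eq:normal}\\
r\le 1\quad\text{and}\quad\Theta'(t)\ge c_0\,\sigma(r^{-1/2}).\label{eq:fraction}
\end{gather}
In this step, $C$ and $c$ may depend on $y$. Near $y$, the function $w$ is Lipschitz and weakly convex, and $cr\le w\le Cr$. So $t\ge r^2$ close to $y$, which gives \eqref{eq:fraction}.

On each normal segment, $H-J$ is convex, nonnegative and zero at $S$. Hence $\scal{\nabla w}\nu\ge\scal{\nabla\rho}\nu\ge c$. For a unit vector $\tau$ tangent to $S$ at $\pi(x)$, the points $x\pm\sqrt r\,\tau$ are within distance $Cr$ of $S$. Weak convexity then gives
\[
\pm\sqrt r\,\scal{\nabla w(x)}\tau\le w(x\pm\sqrt r\,\tau)-w(x)+Cr\le Cr .
\]
Therefore $\scal g\nu\ge c$, $\norm g\le C$ and $\norm{(I-Q)g}\le C\sqrt r$ near $y$. Solving for $\scal\nu v$ in the expansion of $\scal gv$, we get
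\[
\norm{Qv}^2\le C\big(\norm{(Q-\nu\nu^T)v}^2+\scal gv^2+r\norm v^2\big).
\]
By \eqref{eq:profile}, both coefficients on the left of \eqref{eq:normal} are at least $cr^{-3/4}$. So the left side is at least $cr^{-3/4}\norm{Qv}^2-Cr^{1/4}\norm v^2$. This proves \eqref{eq:normal} close to $y$.

\emph{Step 6: gluing.} Conditions \eqref{eq:tangential}, \eqref{eq:normal} and \eqref{eq:fraction} are definable. So they hold a.e.\ on a definable open set $T_1$ with $S\subset T_1\subset T$. Squaring a weight from Lemma~\ref{lem:weight}, we obtain a definable $C^2$ function $\delta:T_1\to(0,1]$ with
\[
\norm{\nabla\delta}\le\sqrt\delta,\qquad\norm{\nabla^2\delta}\le1,\qquad\delta\le a\dist(\cdot,\partial T_1).
\]
Define
\[
\tilde H=J+\delta\,\Theta(w/\delta)\ \text{ on }T_1,\qquad\tilde H=H+\rho\ \text{ elsewhere}.
\]
On $T_1$ we have $0\le\tilde H-(H+\rho)\le\delta$, so $\tilde H$ is continuous. It is $C^1$ on $T_1$, including $S$, because $\Theta'(0)=0$ and $\nabla w$ is locally bounded. It differs from $H+\rho$ only where $w<\delta$, and there $r<\dist(\cdot,\partial T_1)$. Such points can accumulate outside $T_1$ only on $Y\setminus S$. Hence $\tilde H$ is $C^1$ outside the closed set $Y\setminus S$, which has dimension less than $k$.

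Almost everywhere outside $\{w<\delta\}$ we have $\nabla^2\tilde H\succeq B-I$. On $\{w<\delta\}$, put $t=w/\delta$, $\alpha=\Theta'(t)$ and $g=\nabla w-t\nabla\delta$. Then $t\in[w,1)$ and $\norm{t\nabla\delta}\le\sqrt w$, and a.e.
\[
\nabla^2\tilde H=(1-\alpha)\nabla^2J+\alpha(B+\nabla^2\rho)+\big(\Theta(t)-t\alpha\big)\nabla^2\delta+\frac{t\Theta''(t)}w\,gg^T .
\]
Inserting \eqref{eq:tangential}, \eqref{eq:rho} and \eqref{eq:normal} gives
\[
\nabla^2\tilde H+4I\succeq\frac{1-\alpha}{N+1}B_{r^{-1/2}}+\alpha B .
\]
If $\lambda\le r^{-1/2}$, the right side is at least $B_\lambda/(N+1)$. If $\lambda\ge r^{-1/2}$, it is at least $c_0\sigma(\lambda)B_\lambda$, by \eqref{eq:fraction}. These constants do not depend on $y$. So a multiple $h$ of $\tilde H+2\norm\cdot^2$ satisfies \eqref{eq:keep}.

It remains to check convexity. On $T_1$, the function $\tilde H+2\norm\cdot^2$ is locally convex by Lemma~\ref{lem:test}(ii). At every other point it touches its convex minorant $H+\rho+2\norm\cdot^2$. By Lemma~\ref{lem:test}(i), it is convex.
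\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(e)]
Take $\varrho$ and a weight $a$ on $\Omega$ from Lemma~\ref{lem:weight}, with $a$ so small that $p=\nabla(af)$ satisfies $\norm p\le1/\varrho$ on the open set $U$ where $f$ is $C^2$. We check \eqref{eq:gsm}. Outside a compact subset of $\Omega$, we have $\norm p\le\varepsilon/2$. On a compact neighborhood of that subset, we can use \eqref{eq:sm} for $af$. This covers all sufficiently close pairs $x,y$, and the boundedness of $p$ covers the remaining pairs.

Let $A$ and $\sigma$ be given by Proposition~\ref{prop:sub}. Adding $\frac12\norm\cdot^2$ to the function from Proposition~\ref{prop:dom}, we get a definable convex $H$ with $\nabla^2H\succeq A$ a.e. Proposition~\ref{prop:smooth} then gives a definable convex $C^1$ function $h_0$ with $\nabla^2h_0\succeq\sigma(\lambda)A_\lambda$ for all $\lambda\ge1$. Subtracting an affine function, we may assume $h_0\ge0$. If $(\lambda_j,e_j)$ are orthonormal eigenpairs of $A$, then $A_{\lambda_j}\succeq\frac12\lambda_je_je_j^T$. Hence
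\[
-\nabla^2(af)\preceq N\sum_j\sigma(\lambda_j)\lambda_je_je_j^T\preceq2N^2\,\nabla^2h_0\qquad\text{a.e.\ on }\Omega .
\]
Put $h_1=2N^2h_0/a$, a nonnegative $C^1$ function on $\Omega$. Both $ah_1$ and $a(f+h_1)$ are locally Lipschitz and have positive semidefinite Hessians a.e. By the product rule, there is a definable, locally bounded $M\ge0$ such that $\nabla^2h_1\succeq-MI$ and $\nabla^2(f+h_1)\succeq-MI$ a.e.

We now absorb $M$. Extended by $+\infty$, the function $\varrho$ is lsc and grows at least quadratically. So its convex hull is lsc with domain $\Omega$, and each value is attained as $(\conv\varrho)(x)=\sum_i\alpha_i\varrho(x_i)$ for a convex combination $x=\sum_i\alpha_ix_i$ of at most $N+1$ points with $\alpha_i>0$ \cite[Corollary 3.47]{RW}. Any subgradient at $x$ supports $\varrho$ at $x_1$, and so equals $\nabla\varrho(x_1)$. Thus $\varrho_0=\conv\varrho+\frac12\norm\cdot^2$ is definable, $C^1$ and $1$-strongly convex on $\Omega$, and has compact sublevel sets.

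Let $\mu(t)=t+\sup\{M(x):\varrho_0(x)\le t\}$. For large $t$, the definable function $\chi(t)=t\mu(t)\ge t^2$ is $C^2$ and convex, with $\chi'\ge\mu$. For large $t_0$, the function $h_2=\chi(\varrho_0+t_0)$ therefore satisfies $\nabla^2h_2\succeq(M+1)I$ a.e.

Set $h=h_1+h_2$ on $\Omega$ and $h=+\infty$ elsewhere. By Lemma~\ref{lem:test}(ii), $h$ is $1$-strongly convex and $f+h$ is convex. Finally, $h$ is $C^1$ on $\Omega$ and tends to $+\infty$ at $\partial\Omega$, so it is a Legendre function.
\end{proof}

\section{Examples}

We apply Theorem~\ref{thm:main} to the two problem classes of \cite{MFO}. In both of them the usual models can be kept, and only the kernel has to be chosen.

\subsection{Additive composite problems}

For $f=f_0+f_1$ with $f_1$ smooth, the Bregman proximal gradient method linearizes $f_1$. The MAP property is then the $L$-smad property of $f_1$, that is, the convexity of $Lh\pm f_1$.

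\begin{corollary}[$L$-smad property]\label{cor:smad}
Let $F:\Omega\to\R^M$ be definable. A Legendre function $h$ with $\sint\dom h=\Omega$ for which all $h\pm F_i$ are convex on $\Omega$ exists if and only if $F$ is $C^1$. In that case $h$ can be chosen definable and strongly convex, with
\[
\norm{F(x)-F(y)-DF(y)(x-y)}\le D_h(x,y)\qquad\text{for all }x,y\in\Omega .
\]
\end{corollary}

\begin{proof}
If $F$ is $C^1$, add the kernels that Theorem~\ref{thm:main} provides for the functions $\pm F_i$. The Bregman distance of the sum bounds the linearization error of each component, and it remains to multiply by $\sqrt M$. Conversely, two convex functions with a differentiable sum are both $C^1$. Apply this to $h+F_i$ and $h-F_i$.
\end{proof}

In particular, every definable $C^1$ function on $\Omega$ is a difference of two definable convex $C^1$ functions. So Pavlica's example has no tame counterpart.

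\subsection{Composite problems}

Let $\Omega=\R^N$ and consider
\begin{equation}\label{eq:comp}
f=f_0+f_1+g\circ F,
\end{equation}
where $f_0$ is proper and lsc, $f_1$ is lower-$C^1$, $g$ is Lipschitz, $F$ is $C^1$, and all four are definable. Take $h_1$ from Theorem~\ref{thm:main} for $f_1$, and $h_2$ from Corollary~\ref{cor:smad} for $F$. Put $h=h_1+\operatorname{Lip}(g)\,h_2$ and
\[
f(x;y)=f_0(x)+f_1(x)+D_{h_1}(x,y)+g\big(F(y)+DF(y)(x-y)\big).
\]
Then \eqref{eq:map} holds on $\dom f$ with $L=1$. The models are convex if $f_0$ and $g$ are. Starting from $x_0\in\dom f$, Model BPG computes
\begin{equation}\label{eq:alg}
x_{k+1}\in\operatorname*{Argmin}_x\Big\{f(x;x_k)+\frac1{\tau_k}D_h(x,x_k)\Big\},\qquad0<\underline\tau\le\tau_k\le\bar\tau<1 .
\end{equation}
The convergence theorem of \cite{MFO} needs a $C^2$ kernel, so it does not apply here. Since our kernel is definable, we can instead run the Kurdyka--{\L}ojasiewicz argument \cite{ABS} on the graph of $\nabla h$. As in \cite{DIL,Pau}, we apply it at an auxiliary point near the iterate.

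\begin{theorem}[Global convergence]\label{thm:conv}
If $f$ in \eqref{eq:comp} is coercive, then the iteration \eqref{eq:alg} is well defined, $\sum_k\norm{x_{k+1}-x_k}<\infty$, and $x_k$ converges to a point at which $0$ is a Fr\'echet subgradient of $f$.
\end{theorem}

\begin{proof}
The objective in \eqref{eq:alg} is proper, lsc and at least $f$, so it has a minimizer. With $K=1+1/\underline\tau$, the MAP property gives
\begin{equation}\label{eq:compare}
f(x_{k+1})+(1/\bar\tau-1)D_h(x_{k+1},x_k)\le f(z)+KD_h(z,x_k)\qquad\text{for all }z .
\end{equation}
Taking $z=x_k$ shows that $f(x_k)$ decreases to a finite limit $f_\infty$ and that the iterates are bounded. Put $r_k=f(x_k)-f_\infty$ and $\delta_k=r_k-r_{k+1}$. By strong convexity, $\norm{x_{k+1}-x_k}\le C\sqrt{\delta_k}$. If some $r_k$ vanishes, the sequence is eventually constant. So assume $r_k>0$ for all $k$.

Let $\Psi(x,\zeta)$ equal $f(x)$ if $\zeta=\nabla h(x)$, and $+\infty$ otherwise. This function is lsc, definable and bounded below. Put $X_k=(x_k,\nabla h(x_k))$, and let $Z_k=(z_k,\nabla h(z_k))$ minimize $\Psi+K\norm{\cdot-X_k}^2$. Then $\Psi(X_k)-\Psi(Z_k)\ge K\norm{Z_k-X_k}^2$. We also have
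\[
D_h(z_k,x_k)\le\scal{\nabla h(z_k)-\nabla h(x_k)}{z_k-x_k}\le\tfrac12\norm{Z_k-X_k}^2 .
\]
So \eqref{eq:compare} with $z=z_k$ gives
\[
\delta_k\ge\tfrac12\big(\Psi(X_k)-\Psi(Z_k)\big)\ge\tfrac K2\norm{Z_k-X_k}^2 .
\]
Thus $(Z_k)$ is bounded, $r_k-2\delta_k\le\Psi(Z_k)-f_\infty\le r_k$, and the subgradient $2K(X_k-Z_k)\in\partial\Psi(Z_k)$ has norm at most $\sqrt{8K\delta_k}$.

By \cite[Theorem 14]{BDLS}, there are $\epsilon>0$ and a continuous concave $\phi:[0,\epsilon)\to\R_+$, of class $C^1$ on $(0,\epsilon)$, such that $\phi'(\Psi(Z)-f_\infty)\dist(0,\partial\Psi(Z))\ge1$ for all $Z$ in a given bounded set with $0<\Psi(Z)-f_\infty<\epsilon$. For large $k$ with $\delta_k\le r_k/4$, this yields $\phi'(r_k/2)\sqrt{8K\delta_k}\ge1$. By concavity,
\[
\sqrt{\delta_k}\le2\sqrt{8K}\,\big(\phi(r_k/2)-\phi(r_{k+1}/2)\big).
\]
If instead $\delta_k>r_k/4$, then $\sqrt{\delta_k}\le4(\sqrt{r_k}-\sqrt{r_{k+1}})$. Both bounds telescope. So the sequence has finite length, and it converges to some $\bar x$.

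Passing to the limit in \eqref{eq:compare} gives $f(\bar x)\le f(z)+KD_h(z,\bar x)$ for all $z$. Since $h$ is differentiable, $D_h(z,\bar x)=o(\norm{z-\bar x})$, which proves the last claim.
\end{proof}

\begin{example}[Running example, continued]
The function in Example~\ref{ex:run} becomes convex after adding a semialgebraic Legendre function, even when no kernel does this for all the functions $\phi(\cdot,u)$. Add a coercive, convex, semialgebraic regularizer such as $\norm\cdot_1$. Then Model BPG has strongly convex subproblems, and with any constant step size in $(0,1)$ it converges to a critical point.
\end{example}

\section{Conclusion}

For tame objectives, the existence of a kernel depends only on first order regularity. Convex models with the MAP property exist exactly for lower-$C^1$ functions, and linear ones exactly for $C^1$ functions. Passing from growth functions to Bregman distances therefore loses no locally Lipschitz tame objective, and it permits constant step sizes. Our kernels come from cell decompositions and definable choice. Finding kernels of low complexity for specific problem classes remains a separate task.

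\appendix
\section{Proofs of the preliminary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(i) Suppose that $\varphi$ is not convex. After subtracting an affine function, its restriction to some segment vanishes at both ends and has a positive maximum. At the first maximum point, the local affine minorant must be constant along the segment. So the maximum is also attained slightly earlier, which is a contradiction.

(ii) Outside a closed definable null set, $\varphi$ is $C^2$ with $\nabla^2\varphi\succeq0$. Almost every line in a given direction meets this set in finitely many points. Along such a line, the derivative of $\varphi$ is nondecreasing between these points, and by \eqref{eq:sm} it has no downward jump at them. So $\varphi$ is convex on these lines, and by continuity on all lines.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
By (O2), take a definable $C^2$ function $z$ on $\R^N$ with zero set $\R^N\setminus T$, and put $\varrho=1+\norm\cdot^2+z^{-2}$. Its sublevel sets are compact. Hence there is a definable nonincreasing $\gamma:[1,\infty)\to(0,1]$, tending to $0$, with
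\[
\gamma(\varrho)\,M\,\big(1+\norm{\nabla\varrho}+\norm{\nabla\varrho}^2+\norm{\nabla^2\varrho}\big)\le1\qquad\text{on }T .
\]
By the monotonicity theorem, $\gamma$ is $C^2$ for large arguments, and $\gamma'$ and $\gamma''$ tend to $0$. So on some interval $[t_0,\infty)$, the function $\gamma^3$ and its first two derivatives are bounded in absolute value by $\gamma$. The function $a=\gamma(\varrho+t_0)^3$ has the required property.
\end{proof}

\end{document}
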